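# Steered Sampling: Frequency Moments of a Stored Relation up to Order Four in Near-Linear Time and Polylogarithmic Space

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sketches estimate the frequency moment $F_k$ of $m$ tuples in polylogarithmic space only when $k\le2$, and they need more space when they are computed over a sample. Both limitations concern data that arrive in an order the estimator does not control. We study a relation stored in read-only memory, whose rows can be read in any order, and let the value just read determine the next row to sample.**

**We prove that, in this model, every $F_k$ with $0<k\le4$ can be estimated within a factor $1\pm\varepsilon$ in expected time $\tilde O(m/\varepsilon^2)$ and polylogarithmic space. The result extends to monotone frequency aggregates of at most quartic growth. For $k>4$ the time is $\tilde O(m^{2-4/k}/\varepsilon^2)$. Repeated scans in the same space need $\tilde\Omega(m^{2-2/k})$ time for every $k>2$. We also estimate the self-join size in polylogarithmic space while reading only $O((\varepsilon^{-2}+\log m)\sqrt m)$ tuples in expectation. The results hold for every relation, with constant success probability, and use no random oracle or cryptographic assumption.**

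## I. Introduction

Sampling saves time and sketching saves space. Rusu and Dobra [1] asked whether the two savings can be had together, and analyzed a sketch computed over a sample. Its variance consists of a sampling term, a sketch term and an interaction term. The last one is decisive when the sample is small. About $\sqrt m$ sampled tuples suffice to estimate the self-join size of $m$ tuples, but on nearly uniform data a sketch of such a sample needs on the order of $m$ counters.

Sketches have a second limitation, even when they see all the data. For $k>2$, estimating $F_k$ in $r$ passes with $S$ bits requires $rS=\tilde\Omega(m^{1-2/k})$ [4], [5]. The higher moments matter in the same applications. The third moment appears in the variance of the sampled self-join size, and the third and fourth moments are sizes of multi-way self-joins.

In online aggregation, one of the settings of [1], the relation is stored and the system decides which rows to read. The system can therefore choose the next row by hashing the value it has just read. A long sample can then be regenerated from a short description, and repeated values reveal themselves as merging walks. We call this *steered sampling*. For a read-only relation with random access and $O(\log m)$-bit values, we prove the following results. Times are expected times and $k$ is a constant.

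- **Moments up to order four.** Let $\psi(0)=0$, with $\psi$ nondecreasing and $\psi(x)/x^4$ nonincreasing. If $\psi$ is efficiently computable, then $\sum_i\psi(f_i)$ can be estimated in time $\tilde O(m/\varepsilon^2)$ and polylogarithmic space (Theorem 1). This includes $F_k$ for all real $0<k\le4$.
- **Higher moments.** For $k>4$, time $\tilde O(m^{2-4/k}/\varepsilon^2)$ suffices in polylogarithmic space (Theorem 2).
- **Multi-way joins.** For a constant number $r$ of relations joined on a common attribute, the resources of Theorem 1 give error $\varepsilon$ times the product of the $\ell_{\min(r,4)}$ norms of the frequency vectors (Theorem 3). The sketch guarantee uses the $\ell_2$ norms [20].
- **Small samples in small space.** For integer $k\ge2$, reading $O((\varepsilon^{-2}+\log m)m^{1-1/k})$ tuples suffices in space $\tilde O(m^{1-2/k})$ (Theorem 4). These are the sample size of the best sampling estimator and the space of the best sketch, up to logarithmic factors for small constant $\varepsilon$.

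We also show that for non-integer $k\le4$ the exponent of $m$ in Theorem 1 cannot be lowered for all constant $\varepsilon$, even with unlimited space.

Section II describes the model. Section III analyzes sampling without a space limit, and Section IV analyzes walks. Section V combines the two. The theorems are derived in Section VI, the lower bounds are in Section VII, and Section VIII concludes.

### Related Work

Sketches for frequency moments begin with [2], and space $\tilde O(m^{1-2/k})$ is achieved in [3]. Quadratic growth is the limit for monotone aggregates in polylogarithmic streaming space [9]. For a Bernoulli sample of rate $\alpha$, McGregor et al. [6] improve on [1] with space $\tilde O(m^{1-2/k}/\alpha)$. A loss of this kind is unavoidable for streams of independent samples [7], [8].

Finding collisions by walks is due to Pollard [10], and the version with many walks to van Oorschot and Wiener [12]. Two works in cryptanalysis are the closest to ours. Joux and Lucks [13] find $k$-fold collisions of a random function with the exponents that appear in Theorem 4. Dinur, Dunkelman, Keller and Shamir [14] introduce nested walks to find unusually likely values in an otherwise random function. **The idea of nesting walks to amplify a probability is theirs.** It already suggests that a planted value of frequency $m^{1/4}$ can be found in time about $m$. Their analysis models the functions involved as random. We prove a sampling guarantee for arbitrary frequencies and explicit hash functions, and derive estimators for aggregates from it.

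Beame, Clifford and Machmouchi [15] and Bansal et al. [16] analyze walks on worst-case inputs with a random oracle. Chen, Jin, Williams and Wu [17] and Lyu and Zhu [18] remove the oracle for element distinctness, using the iterated restrictions of Ajtai and Wigderson [19]. We use their layered hash function. Their results bound from below the probability of finding a given collision. We need the distribution of all the collisions found, so we give a separate proof. The passage from frequent values to aggregates follows the subsampling method of [3], [9].

## II. Preliminaries

A relation $F$ has $m$ tuples and one attribute with domain $I$, where $m\le n=|I|\le m^{O(1)}$. The frequency of value $i$ is $f_i$, and $F_k=\sum_i f_i^k=\|f\|_k^k$. For a second relation $G$ we write $g_i$ and $G_k$. The size of join is $J=\sum_i f_ig_i$. When there are several relations, $m$ is their total size.

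A *probe* returns the value in a chosen row. Every random bit that an algorithm wants to reuse counts toward its space. The notation $\tilde O$ hides powers of $\log m$. We assume $1/m\le\varepsilon<1$, and estimates must be correct with probability at least $2/3$. Our polylogarithmic-space algorithms spend polylogarithmic time per probe, so we count probes.

An error is *negligible* if it is at most $m^{-c}$, where $c$ can be made any desired constant by adjusting other constants. Distances between distributions are in total variation. We round probabilities and real numbers to $O(\log m)$ bits, which has negligible effect. The letter $C$ denotes a sufficiently large constant.

A *sampler* is a map $a:X\to I$ on a set $X$ of bit strings of fixed polylogarithmic length, called *seeds*. It is computed deterministically in polylogarithmic space. Evaluating $a(x)$ *costs* between $1$ and $m^{O(1)}$ probes. For a uniform seed, $\bar c$ denotes the expected cost and $p_i$ the probability of value $i$. A *draw* is a seed together with its value. Reading a uniform row is a sampler with $\bar c=1$ and $p_i=f_i/m$.

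A $D$-wise independent function on $I$ with outputs of polylogarithmic length can be stored in $\tilde O(D)$ bits, using random polynomials. A procedure that makes at most $D$ lookups, even adaptively, cannot distinguish it from a fully random function.

## III. Sampling

### A. Generic Sampling

Fix a real $T\ge1$ and an integer $s\ge1$. Toss a coin with head probability $s/(s+T)$ until the $s$-th head, and make one independent draw for each tail. We call the result a *$(T,s)$-sample*. Its expected size is $T$.

A negative binomial variable is a Gamma mixture of Poisson variables. Hence there is a Gamma variable $\Lambda$, of shape $s$ and mean $1$, given which the sample frequencies $f'_i$ are independent and Poisson with means $\Lambda Tp_i$. Its moments are

$$\gamma_j=E[\Lambda^j]=\prod_{u=0}^{j-1}(1+u/s)\in[1,j!].$$

Write $(x)_k=x(x-1)\cdots(x-k+1)$.

**Proposition 1 (Frequency Moments):** For an integer $k\ge2$, let $Z_k=\sum_i(f'_i)_k$. Then

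$$\mu=E[Z_k]=\gamma_kT^k\|p\|_k^k,\qquad \mathrm{Var}[Z_k]=O(\mu+\mu^2).\tag{1}$$

*Proof.* For a Poisson variable $P$ of mean $\lambda$,

$$E[(P)_k]=\lambda^k,\qquad \mathrm{Var}[(P)_k]=\sum_{j=1}^k\binom kj^2j!\,\lambda^{2k-j}.$$

Put $u=T\|p\|_k$. For $k\le r\le2k$ we have $\sum_i(Tp_i)^r\le u^r\le u^k+u^{2k}$. This bounds the expected variance given $\Lambda$. The conditional mean $\Lambda^ku^k$ has variance at most $\gamma_{2k}u^{2k}$. ∎

### B. Self-Join Size and Size of Join

For one relation, let $T=\alpha m$. For two, let $T=\alpha|F|+\beta|G|$, and let the sampler read a uniform row of $F$ with probability $\alpha|F|/T$ and a uniform row of $G$ otherwise. The seed identifies the relation.

**Proposition 2 (Self-Join Size and Size of Join):** The estimators $\hat F_2=Z_2/(\gamma_2\alpha^2)$ and $\hat J=\sum_if'_ig'_i/(\gamma_2\alpha\beta)$ are unbiased, and

$$\mathrm{Var}[\hat F_2]\le\frac{6F_3}{\alpha}+\frac{2F_2}{\alpha^2}+\frac{5F_2^2}{s},\tag{2}$$

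$$\mathrm{Var}[\hat J]\le\frac{3}{2\alpha}\sum_if_ig_i^2+\frac{3}{2\beta}\sum_if_i^2g_i+\frac{J}{\alpha\beta}+\frac{5J^2}{s}.\tag{3}$$

*Proof.* For independent Poisson variables $P,P'$ of means $\lambda,\nu$, we have $\mathrm{Var}[(P)_2]=4\lambda^3+2\lambda^2$ and $\mathrm{Var}[PP']=\lambda\nu(1+\lambda+\nu)$. Condition on $\Lambda$ and use

$$\frac{\gamma_3}{\gamma_2^2}=\frac{s+2}{s+1}\le\frac32,\qquad\frac{\gamma_4}{\gamma_2^2}-1=\frac{4s+6}{s(s+1)}\le\frac5s.\qquad∎$$

All these estimators depend only on the *repeated part* of the sample, meaning the draws whose value occurs at least twice. We now produce that part without storing the rest.

## IV. Walks

### A. Generic Walks

Fix a sampler $a$ and a function $h:I\to X\cup\{\bot\}$. A value $i$ with $h(i)=\bot$ is a *stop value*. The *chain* from a seed $x_1$ consists of the draws $x_{j+1}=h(a(x_j))$. It ends with the first draw whose value is a stop value or has already occurred in the chain.

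A *run* follows $N$ chains in order, starting from independent uniform seeds. Each chain is cut after its first draw whose value has occurred earlier in the run. Such a draw is a *repeat*. Cutting loses no value, because the rest of the chain has already been traversed.

The *report* of the run lists, in order, all draws whose value occurs at least twice. Each entry gives the seed, the chain number, and whether the value is a stop value. There are at most $2N$ entries.

As in [17], [18], we build $h$ from independent *layers* $h_1,\dots,h_\ell:I\to\{0,1\}\times X$, each $D$-wise independent with uniform outputs. A layer *claims* $i$ if its bit at $i$ is $1$. We let $h(i)$ be the seed given by the first layer that claims $i$, and $\bot$ if no layer does. Throughout, $\ell=O(\log m)$ and $N\le m^{O(1)}$.

A *$t$-chain* is a chain defined using only the first $t$ layers. A $0$-chain is a single draw. A $t$-chain is a concatenation of $(t-1)$-chains, called its *pieces*, the last of which may be cut short.

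### B. Cost

**Proposition 3 (Cost of a Run):** If $D\ge C\log m$, the report can be computed in space $\tilde O(N+D)$, at expected cost $O(N2^\ell\bar c)$ and worst-case cost $m^{O(1)}$.

*Proof.* We first compute the report at a constant times the total cost of the $N$ uncut chains.

1) For each chain, find its last value, called its *terminal*, and the number of steps to the first occurrence of that value. We use Brent's method [11], measured by cost. Keep one value as a marker, compare each new value with it, and move the marker whenever the cost spent has doubled. Suppose a chain of cost $K$ runs into a cycle. The first marker placed after spending at least $K$ lies on the cycle, is placed before $3K$ is spent, and stays for a full lap. This gives the cycle length. Two pointers that far apart then find the terminal.

2) Advance all chains together, delaying their starts so that they reach their terminals in the same round. When several hold the same value, record it and keep only the chain with the smallest number. Also record all terminals. At most $2N$ values are recorded.

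3) Replay the run, remembering the visits to recorded values.

The replay is correct if every repeated value $i$ is recorded. Suppose $i$ lies on a cycle of the map $i\mapsto a(h(i))$. A chain that enters a new cycle traverses all of it, so $i$ is the terminal of the chain that repeats it. Suppose $i$ lies on no cycle. The first two chains that draw $i$ have the same terminal at the same distance from $i$. Neither is dropped before $i$, since it would then have been cut in the run. They therefore meet at $i$ in step 2.

A chain has at most $n+1$ draws, which gives the worst-case bound. Let $e_t$ be the expected cost of a $t$-chain from a uniform seed. Fix the layers below $t$. Piece $j$ is started only if the earlier pieces end in distinct values, all claimed by layer $t$. For $j\le D+1$ this has probability at most $2^{-(j-1)}$, and given that it happens, the seed of piece $j$ is uniform. Thus

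$$e_t\le2e_{t-1}+2^{-D}m^{O(1)}\le2e_{t-1}+1.$$

Since $e_0=\bar c\ge1$, we get $e_\ell\le2^{\ell+1}\bar c$. ∎

### C. Distribution

We need two lemmas. For the first, consider independent draws from a distribution $q$ on at most $n$ classes, some of which are *marked*. A draw is *bad* if its class is marked or has been drawn before. Let $\rho(u)$ count the bad draws among the first $u$, and put

$$\kappa(u)=\sum_{i\text{ marked}}uq_i+\sum_{i\text{ unmarked}}\min(uq_i,u^2q_i^2).$$

Then $u-n/4\le\kappa(u)\le u$, and $\kappa(Au)\le A^2\kappa(u)$ for $A\ge1$.

**Lemma 1:** There is a constant $c_0>0$ such that, for all $y\ge1$ and integers $u\ge1$,

$$E[y^{\rho(u)}]\le2e^{4y^2\kappa(u)},\qquad E[e^{-\rho(u)}]\le2e^{-c_0\kappa(u)}.$$

*Proof.* Let $P$ be Poisson with mean $\lambda$. Put $P^*=\max(P-1,0)$ and $g=\min(\lambda,\lambda^2)$.

If $\lambda y\le1$, then $E[y^{P^*}]\le1+\sum_{j\ge2}\lambda^jy^{j-1}/j!\le1+y\lambda^2$. Otherwise $E[y^{P^*}]\le e^{y\lambda}$. In both cases $E[y^{P^*}]\le e^{y^2g}$.

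Also $E[e^{-P^*}]\le e^{-\Omega(g)}$. For $\lambda\le3$ this follows from $\Pr[P=2]\ge e^{-3}\lambda^2/2$. For $\lambda>3$ it follows from $E[e^{-P^*}]\le e^{1-(1-1/e)\lambda}\le e^{-\lambda/4}$.

The same two bounds hold with $P$ and $\lambda$ in place of $P^*$ and $g$, which covers marked classes. When the number of draws is Poisson, the classes are independent and the bounds multiply. Finally, $\rho$ is nondecreasing, and each of the events $\mathrm{Poisson}(2u)\ge u$ and $\mathrm{Poisson}(u/2)\le u$ has probability at least $1/2$. ∎

For the second lemma, consider objects with a symmetric relation *meets*, some of which are designated as *loops*. Given objects $Y_1,\dots,Y_M$ and $S\subseteq[M]$, an index $j\in S$ is *isolated in $S$* if $Y_j$ is not a loop and meets no $Y_{j'}$ with $j'\in S\setminus\{j\}$. Let $\mathrm{core}(S)$ be the set of pairs $(j,Y_j)$ with $j\in S$ not isolated in $S$. The *core* of the sequence is $\mathrm{core}([M])$.

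**Lemma 2:** Let $Y$ and $Y'$ be random sequences with the same joint distribution on every set of at most $2b$ indices. Let $R$ be the size of the core of $Y$. Then the distributions of the two cores are within $2^{1-b}E[33^R]$.

*Proof.* Let $\phi$ be any function of a core with values in $[0,1]$, and define

$$\hat\phi(S)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\phi(\mathrm{core}(S')).$$

Then $\phi(\mathrm{core}([M]))=\sum_S\hat\phi(S)$ and $|\hat\phi(S)|\le2^{|S|}$. Call $S$ *tight* if no index is isolated in $S$. If $j$ is isolated in $S$, the terms with and without $j$ cancel. So only tight sets contribute, and they consist of indices of the core.

Let $\Phi=\sum_{|S|<b}\hat\phi(S)$, and let $W$ count the tight sets of size between $b$ and $2b$. We claim that every sequence satisfies

$$|\phi(\mathrm{core}([M]))-\Phi|\le4^b\binom Rb\le16^bW,\tag{4}$$

where $R$ is the size of its core. If $R<b$, the left side is zero. Otherwise each set of fewer than $b$ core indices extends to a set of exactly $b$. There are thus at most $2^b\binom Rb$ such sets, which gives the first inequality. Each set of $b$ core indices extends to a tight set of size at most $2b$, by adding one neighbor per index where needed. Such a tight set has at most $4^b$ subsets, which gives the second inequality.

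The expectations of $\Phi$ and $W$ are the same for $Y$ and $Y'$. For $Y$ we have $W\le\sum_{j\ge b}\binom Rj\le32^{-b}33^R$. Apply (4) to both sequences. ∎

**Proposition 4 (Distribution of a Run):** Let $D\ge C(N+\log m)\log m$. For every sampler, the report is within negligible distance of the report obtained with fully random layers.

*Proof.* We replace the layers one at a time. Fix $t$, fix the layers below $t$ arbitrarily, and let the layers above $t$ be fully random. It suffices to compare a $D$-wise independent $h_t$ with a fully random one.

*The report is determined by a core.* Let $Y_1,Y_2,\dots$ be the $t$-chains from independent uniform seeds. Two of them meet if they share a value. One is a loop if it ends by repeating one of its own values. Call $Y_j$ *late* if it is a loop or meets an earlier one.

The run can be generated by appending $Y_1,Y_2,\dots$ in turn. A late $Y_j$ ends the current chain at its first repeat. Any other $Y_j$ ends at a new value, where the upper layers have not been examined. With probability $2^{-(\ell-t)}$ this is a stop value, and otherwise the upper layers supply a fresh uniform seed. We represent these outcomes by independent coins, one for each $j$.

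An isolated $Y_j$ adds no entry to the report and affects the chain number only through its coin. Hence, if at least $N$ of $Y_1,\dots,Y_M$ are late, the report is a function of their core and the coins. The core also determines whether this condition holds.

*The core is small when $h_t$ is fully random.* Define the class of a seed as the unclaimed value at which its $(t-1)$-chain ends, or as the cycle into which that chain runs. Mark the cycles. Two $(t-1)$-chains share a value exactly when they have the same class.

Expose $Y_1,Y_2,\dots$ piece by piece, abandoning each $Y_j$ at its first piece with a marked or previously seen class. Every lookup of $h_t$ is then at a new value, so the exposed pieces have independent uniform seeds. A late $Y_j$ contributes exactly one bad piece, and the others contribute none. If the first $M$ chains use $Q$ pieces, exactly $\rho(Q)$ of them are late, and $Q\ge M$.

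Each piece ends its $t$-chain with conditional probability at least $1/2$. Therefore

$$\Pr[Q>10M]\le(10e/2^{10})^M\le33^{-M}.$$

Two $t$-chains meet exactly when they end at the same unclaimed value or in the same cycle. Meeting is thus an equivalence relation, and $R\le\min(M,2\rho(Q))$.

Let $r=N+\lceil c\ln m\rceil$, and let $M$ be the least integer with $c_0\kappa(M)\ge2r$. Then $\kappa(M)=O(r)$ and $M=O(n+r)$. Lemma 1 gives

$$\Pr[\rho(M)<N]\le2e^{-r},\qquad E[33^R]\le1+E[1089^{\rho(10M)}]\le e^{O(r)}.$$

The constants do not depend on the sampler or on the fixed layers.

*Comparison.* Replace each $Y_j$ with more than $L$ pieces by a blank object that is not a loop and meets nothing. This can only decrease $R$. Under either distribution of $h_t$, it changes the sequence with probability at most $M2^{-L}$, which is negligible for a suitable $L=O(\log m)$.

Each object is now determined by its seed and at most $L$ lookups of $h_t$. So Lemma 2 applies when $D\ge2bL$, and some $b=O(r)$ makes its bound at most $e^{-r}$. We can therefore couple the two cores so that, except with negligible probability, they are equal and contain at least $N$ late chains. Using the same coins makes the reports equal. ∎

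## V. Steered Samples

### A. Steered Samples from a Generic Sampler

**Proposition 5 (Steered Sample):** Let $C\log m\le s\le m^{O(1)}$ and $1\le T\le m^{O(1)}$. There is an algorithm that outputs at most $4s$ draws, uses $\tilde O(s)$ bits of space and randomness, and has expected cost $O(T\bar c)$ and worst-case cost $m^{O(1)}$. If

$$s\ge C\left(T^2\|p\|_2^2+\log m\right),\tag{5}$$

its output is within negligible distance of the repeated part of a $(T,s)$-sample.

*Proof.* If $T\le s$, draw and store the sample, giving up if it exceeds $4s$ draws. This happens with probability $e^{-\Omega(s)}$.

Otherwise let $\ell$ be the least integer with $T'=s(2^\ell-1)\ge T$, so that $s2^\ell<4T$. Compute the report of a run with $N=2s$ and $D=\Theta(s\log m)$. Proposition 3 gives the resource bounds. By Proposition 4 we may analyze the report as if the layers were fully random.

Attach a coin to each draw. At the first occurrence of a value, the coin is a head exactly when the value is a stop value. At a repeat, toss a new coin with head probability $2^{-\ell}$. The seeds and coins then form a prefix of an infinite sequence of independent uniform seeds and independent coins of bias $2^{-\ell}$. The prefix ends at the $2s$-th draw that is a head or a repeat. In the infinite sequence, the tails before the $s$-th head form a $(T',s)$-sample.

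The run reaches the $s$-th head unless more than $s$ repeats precede it. By a Chernoff bound, that head occurs within $4s2^\ell<16T$ draws except with probability $e^{-s}$. By Lemma 1, these draws contain more than $s$ repeats with probability at most $2\exp(O(T^2\|p\|_2^2)-s)$. Both probabilities are negligible under (5).

The report shows which chains end in repeats, and all other chains end in heads. After tossing the coins of the repeats, we know which chain ends with the $s$-th head. Discard the reported heads and all entries of later chains. Keep each remaining entry independently with probability $T/T'$, which thins the sample to a $(T,s)$-sample. Output the entries whose values still occur at least twice. ∎

### B. Choosing the Sample Size

**Proposition 6 (Sample Size):** Let $k\ge2$ be an integer and let $\sigma\le n$ be a known upper bound on $\|p\|_2^2/\|p\|_k^2$. Except with negligible probability, we can find $T$ with $T\|p\|_k=\Theta(1)$. The space is $\tilde O(\sigma)$ and the expected cost is $O(\bar c\log m/\|p\|_k)$.

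*Proof.* Take $s=\lceil C(\sigma+\log m)\rceil$ and try $T=1,2,4,\dots$, up to $4n$. While $T\|p\|_k=O(1)$, condition (5) holds. By (1), a median of $O(\log m)$ averages of $O(1)$ copies of $Z_k$ then gives $\hat\mu$ with $|\hat\mu-\mu|\le(1+\mu)/8$, except with negligible probability.

Stop when $\hat\mu\ge1$. This forces $\mu\ge7/9$, and it happens no later than the first $T$ with $\mu\ge9/7$. Initially $\mu\le k!$, and each doubling multiplies $\mu$ by $2^k$. So every $T$ tried has $T\|p\|_k=O(1)$, and the last has $T\|p\|_k=\Theta(1)$. The costs form a geometric series. ∎

### C. Walks over Walks

For $k=2$ we can take $\sigma=1$, and a steered sample then uses only polylogarithmically many random bits. Those bits can serve as the seed of a new sampler.

**Proposition 7 (Squaring a Sampler):** From any sampler we can construct, except with negligible probability, a sampler whose distribution is within negligible distance of $p_i^2/\|p\|_2^2$. Its expected cost is $\tilde O(\bar c/\|p\|_2)$. The construction has the same bound on its expected cost and uses polylogarithmic space.

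*Proof.* Find $T=\Theta(1/\|p\|_2)$ by Proposition 6, and fix it. Let $s=\Theta(\log m)$ satisfy (5), and put $B=8s^2$.

A *trial* computes a steered sample and lists its unordered pairs of draws with equal values. There are at most $\binom{4s}2\le B$ pairs. The trial chooses $j$ uniformly in $[B]$ and returns the value of the $j$-th pair, failing if there is none. Thus it returns $i$ with probability $1/B$ times the expected number of pairs with value $i$.

In a true $(T,s)$-sample this expected number is exactly $\gamma_2T^2p_i^2/2$. By (1), the total number of pairs has mean $\Theta(1)$ and second moment $O(1)$. Couple the steered sample with the true repeated part so that they differ with negligible probability $\eta$. By Cauchy–Schwarz, the expected numbers of pairs differ by at most $\eta B+O(\sqrt\eta)$, summed over all values.

A trial therefore succeeds with probability $\Omega(1/B)$, and given success its distribution is within negligible distance of $p_i^2/\|p\|_2^2$. The new sampler makes $O(B\log m)$ trials and returns the first success, or a default value if all fail. Its seed consists of the random bits of these trials. ∎

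For $U\subseteq I$, write $F_k(U)=\sum_{i\in U}f_i^k$.

**Proposition 8 (Fourth-Power Sampling):** Suppose membership in $U$ can be tested in polylogarithmic time and space, and $F_1(U)>0$. In polylogarithmic space we can draw $i\in U$ with probability $f_i^4/F_4(U)$, up to negligible distance. The expected number of probes is

$$\tilde O\!\left(m\sqrt{F_2(U)/F_4(U)}\right)=\tilde O(m).\tag{6}$$

*Proof.* Start with the sampler that reads a uniform row and returns its value if it lies in $U$. Otherwise it returns a uniform element of a set of $m^c$ new dummy values. Then $\|p\|_2^2\ge F_2(U)/m^2\ge m^{-2}$, and the dummy values contribute at most $m^{-c}$ to this sum.

Proposition 7 gives a sampler of cost $\tilde O(m/\sqrt{F_2(U)})$ whose distribution is negligibly far from $q_i=f_i^2/F_2(U)$, $i\in U$. Apply Proposition 7 to this sampler. Since $\|q\|_2^2\ge1/m$, squaring and normalizing keeps the error negligible. The cost is multiplied by

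$$\tilde O(1/\|q\|_2)=\tilde O\!\left(F_2(U)/\sqrt{F_4(U)}\right).$$

Finally, $F_2(U)\le F_4(U)$ because frequencies are integers. ∎

### D. Discussion

For the self-join size, (5) asks for $s$ of order $\alpha^2F_2+\log m$. The last term of (2) is then no larger in order than the sampling term $F_2/\alpha^2$. The interaction term of [1], of order $m^2/(s\alpha^2)$ for $s$ counters on nearly uniform data, does not appear.

The bound (6) does not deteriorate when $U$ is a tiny part of the relation. This lets us subsample the domain at no extra cost, which is what the general aggregates below require.

## VI. Applications

### A. Aggregates of at Most Quartic Growth

**Theorem 1 (Moments up to Order Four):** Let $\psi$ be nondecreasing on $\{0,\dots,m\}$ and computable in polylogarithmic time and space. Assume that $\psi(0)=0<\psi(1)$ and that $\psi(x)/x^4$ is nonincreasing for $x\ge1$. Given random access to $F$, the sum $\Psi=\sum_i\psi(f_i)$ can be estimated within a factor $1\pm\varepsilon$ in expected time $\tilde O(m/\varepsilon^2)$ and polylogarithmic space. In particular, this holds for $F_k$ with $0<k\le4$.

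*Proof.* Normalize $\psi(1)=1$, so that $1\le\Psi\le m^4$. The assumptions give

$$\min\{1,(x/y)^4\}\le\psi(x)/\psi(y)\qquad(x\ge0,\ y\ge1).\tag{7}$$

*The estimator.* Give each value a uniform string of $\lceil4\log_2m\rceil$ bits, using a $(d+1)$-wise independent function with $d=\Theta(\log m)$. Let $U_j$ be the set of values whose string starts with $j$ zeros.

Fix a threshold $\tau$ with $\Psi/2\le\tau\le m^4$. For $f_i>0$, let $\pi_i=2^{-j(i)}$ be the least power of two that is at least $\min\{1,\psi(f_i)/\tau\}$. Define

$$A=\{i:f_i>0,\ i\in U_{j(i)}\},\qquad\hat\Psi=\sum_{i\in A}\frac{\psi(f_i)}{\pi_i}.$$

By pairwise independence,

$$E[\hat\Psi]=\Psi,\qquad\mathrm{Var}[\hat\Psi]\le\tau\Psi.\tag{8}$$

*Finding $A$.* For each $j$, draw $O(\log^2m)$ values from $U_j$ without replacement, with weights $f_i^4$. Each draw applies Proposition 8 to $U_j$ minus the values already drawn from it. A preliminary scan checks that some value of $F$ remains. A final scan gives the exact frequencies of all the values drawn. This takes time $\tilde O(m)$ and polylogarithmic space, and it determines $A$ provided that every member of $A$ was drawn.

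To see that this is so, fix $i$, put $j=j(i)$, and condition on $i\in U_j$. Let

$$V=\sum_{i'\in U_j\setminus\{i\}}\min\{1,(f_{i'}/f_i)^4\}.$$

By (7), $E[V]\le\pi_i\Psi/\psi(f_i)\le2\Psi/\tau\le4$. The variable $V$ is a sum of $d$-wise independent terms in $[0,1]$. Expand $V^{r-1}$ into monomials, for $r\le d$. For each monomial, the terms of $V$ occurring in it sum to at most $r-1$, and each other term is independent of it. Hence $E[V^r]\le(r+3)E[V^{r-1}]$ and $E[V^d]\le(d+3)^d$. By Markov's inequality, $V\le v:=2(d+3)$ except with probability $2^{-d}$.

Suppose $V\le v$. At most $v$ values of $U_j$ are more frequent than $i$, so at most $v$ draws select such values. As long as $i$ remains, every other draw selects $i$ with conditional probability at least $1/(1+v)$. After $v+O(v\log m)$ draws, $i$ has been missed only with negligible probability. A union bound covers all $i$.

*Choosing $\tau$.* Start at $\tau=m^4$ and halve repeatedly, never going below $1/2$. By (8), a median of $O(\log m)$ averages of $O(1)$ copies estimates $\Psi$ within $\sqrt{\tau\Psi}/4$, except with negligible probability. Stop when the estimate is at least $\tau/2$. This cannot happen while $\tau>4\Psi$, and it must happen once $\tau\le\Psi$. Every threshold tried therefore exceeds $\Psi/2$, and the last is at most $4\Psi$. Average $O(\varepsilon^{-2})$ new copies of $\hat\Psi$ at that threshold. ∎

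### B. Higher Moments

**Theorem 2 (Higher Moments):** For every constant $k>4$, given random access to $F$, the moment $F_k$ can be estimated within a factor $1\pm\varepsilon$ in expected time $\tilde O(m^{2-4/k}/\varepsilon^2)$ and polylogarithmic space.

*Proof.* Draw $i$ by Proposition 8 with $U=I$, and compute $f_i$ by a scan. Under exact fourth-power sampling, $f_i^{k-4}$ has mean $F_k/F_4$. The ratio of its second moment to its squared mean is

$$\frac{F_4F_{2k-4}}{F_k^2}\le\frac{F_4}{F_k^{4/k}}\le m^{1-4/k}.$$

The first step uses $\|f\|_{2k-4}\le\|f\|_k$ and the second is Hölder's inequality. Average $O(m^{1-4/k}/\varepsilon^2)$ copies, and multiply by an estimate of $F_4$ from Theorem 1, with constants adjusted. ∎

### C. Multi-Way Joins

**Theorem 3 (Size of a Multi-Way Join):** Consider a constant number $r\ge2$ of nonempty relations with random access and frequency vectors $f^{(1)},\dots,f^{(r)}$ on a common attribute. Let $q=\min(r,4)$ and $P=\prod_t\|f^{(t)}\|_q$. The size of their join can be estimated with additive error $\varepsilon P$ in expected time $\tilde O(m/\varepsilon^2)$ and polylogarithmic space.

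*Proof.* Apply the proof of Theorem 1 independently to each relation, with $\psi(x)=x^q$. It gives thresholds $\tau_t$ between $\frac12\|f^{(t)}\|_q^q$ and $4\|f^{(t)}\|_q^q$, and then sets $A_t$ with inclusion probabilities $\pi_{t,i}$.

Let $w_i=\prod_tf_i^{(t)}$. Assign $i$ to the first relation $t(i)$ that maximizes $(f_i^{(t)})^q/\tau_t$, and call the maximum $z_i$. Since $z_i\le2$ and $r\ge q$,

$$w_i\le z_i^{r/q}\prod_t\tau_t^{1/q}=O(\pi_{t(i),i}P).$$

Sum $w_i/\pi_{t(i),i}$ over the values with $i\in A_{t(i)}$. One more scan supplies the frequencies needed. The sum is unbiased, and its variance is $O(P\sum_iw_i)=O(P^2)$ by Hölder's inequality. Average $O(\varepsilon^{-2})$ copies. ∎

### D. Small Samples in Small Space

**Theorem 4 (Integer Moments and Size of Join):** Assume random access to the relations.

(a) For a constant integer $k\ge2$, the moment $F_k$ can be estimated within a factor $1\pm\varepsilon$ in space $\tilde O(m^{1-2/k})$. The expected number of probes is

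$$O\!\left((\varepsilon^{-2}+\log m)\,m/F_k^{1/k}\right)=O\!\left((\varepsilon^{-2}+\log m)\,m^{1-1/k}\right).$$

(b) The size of join can be estimated with additive error $\varepsilon\sqrt{F_2G_2}$ in polylogarithmic space. The expected number of probes is

$$O\!\left((\varepsilon^{-2}+\log m)\left(|F|/\sqrt{F_2}+|G|/\sqrt{G_2}\right)\right).$$

*Proof.* (a) Hölder's inequality allows $\sigma=m^{1-2/k}$ in Proposition 6, which returns $T=\Theta(m/F_k^{1/k})$. By (1), the estimator $m^kZ_k/(\gamma_kT^k)$ has mean $F_k$ and variance $O(F_k^2)$. Average $O(\varepsilon^{-2})$ copies computed by Proposition 5, and note that $F_k\ge m$.

(b) Proposition 6, applied to each relation, gives $\alpha=\Theta(F_2^{-1/2})$ and $\beta=\Theta(G_2^{-1/2})$. For the combined sampler,

$$T^2\|p\|_2^2=\sum_i(\alpha f_i+\beta g_i)^2=O(1),$$

so $s=O(\log m)$ satisfies (5). Since $f_i\le\sqrt{F_2}$, $g_i\le\sqrt{G_2}$ and $J\le\sqrt{F_2G_2}$, each term of (3) is $O(J\sqrt{F_2G_2})=O(F_2G_2)$. Average $O(\varepsilon^{-2})$ copies. ∎

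For $k\ge3$, part (a) bounds probes and space only. Direct evaluation of the hash functions takes $\tilde O(m^{1-2/k})$ operations per probe.

## VII. Lower Bounds

The two arguments in this section adapt known ones to our model.

### A. Number of Probes

The first is a moment-matching argument in the manner of [21], [22].

**Proposition 9 (Probes):** Let $t\ge1$ be an integer and let $k>0$ lie outside $\{1,\dots,t\}$. There is a constant $\varepsilon>0$ such that estimating $F_k$ within a factor $1\pm\varepsilon$ requires $\Omega(m^{1-1/(t+1)})$ probes, regardless of space.

*Proof.* Form groups of $t+1$ tuples and place all tuples in uniformly random order. In each group choose a uniform subset, of even size in the first case and of odd size in the second. Its tuples share a value special to the group. Every other tuple gets a value of its own.

A subset of size $j$ contributes $j^k+(t+1-j)$ to $F_k$. The expected contributions in the two cases differ by $2^{-t}\sum_j(-1)^j\binom{t+1}jj^k$. Up to sign, this sum equals the $(t+1)$-st derivative of $x^k$ at some point of $(0,t+1)$, so it is nonzero. By Chebyshev's inequality, the two values of $F_k$ are separated by a constant factor with probability $1-o(1)$.

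The tuples found by $T$ distinct probes form a uniform subset, whatever the strategy. Any $t$ tuples of a group have the same joint distribution in both cases. The cases can thus be distinguished only if a whole group is probed, which has probability at most $m(T/m)^{t+1}$. Markov's inequality extends the bound to the expected number of probes. ∎

Taking $t=k-1$ shows that, for small constant $\varepsilon$, the number of probes in Theorem 4(a) is optimal up to a factor $\log m$. For non-integer $k$, every $t$ is allowed. So for each $\delta>0$ some constant accuracy requires $\Omega(m^{1-\delta})$ probes, and the exponent in Theorem 1 is optimal.

### B. Order of Access

By [4], [5], Theorem 1 cannot be obtained for $k>2$ with polylogarithmically many passes. The self-join bound also needs backward moves, even if rows may be skipped adaptively. The reduction follows Dinur [23].

**Proposition 10 (Passes):** Suppose an algorithm makes $r$ left-to-right passes, probes at most $T$ adaptively chosen rows, uses $S\ge\log m$ bits, and estimates $F_2$ within a factor $1\pm1/4$. Then $rTS=\Omega(m)$.

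*Proof.* Assume $m$ is even and $T\le m/3$. In the first case, the rows hold a random permutation of $[m]$. In the second, the two halves hold independent random orderings of one random set of size $m/2$. Then $F_2$ is $m$ or $2m$, so the algorithm distinguishes the cases with advantage $1/3$.

Two players can simulate it with $O(rS)$ bits of communication. Each needs only a random $T$-subset of the values in one half, whose elements are supplied in random order as new rows are probed. In the first case the subsets are disjoint. In the second their intersection has expected size $2T^2/m$. Given the size of the intersection, the pair of subsets is uniform. By Markov's inequality, some fixed size $1\le j\le12T^2/m$ is distinguished from size zero with advantage $1/6$.

Deciding whether two subsets of $[u]$ are disjoint or share exactly one element requires $\Omega(u)$ bits at constant advantage [24]. Take $u=\lfloor T/j\rfloor\ge m/(24T)$. Replace each element by $j$ copies, pad both sets to size $T$ with private elements, and apply a shared random permutation of $[m]$. This produces the two distributions above, so $rS=\Omega(m/T)$. ∎

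## VIII. Conclusions

For stored relations with random access, near-linear time and polylogarithmic space suffice for frequency moments up to order four, whereas sketches stop at order two. The self-join size can be estimated in polylogarithmic space with nearly the minimum number of probes. Both results come from generating the repeated part of a sample from a short seed.

We do not know whether four is the true limit, or whether $F_3$ and $F_4$ can be estimated in polynomially sublinear time in polylogarithmic space. The results are asymptotic. The logarithmic factors and constants in the nested construction are large, and we have not evaluated it experimentally.
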